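# A sharp ceiling on the linear-equivalent covariance spectra of nonlinear recurrent neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance matrix of a large nonlinear network with random couplings has been identified with that of a noise-driven linear network. Because the nonlinear network contributes to this noise itself, not every linear network can occur. The resulting limit on the ranked eigenvalues $\lambda_n$ of the linear-equivalent, equal-time covariance matrix is determined for stationary mean-field states, with i.i.d. Gaussian couplings and units made of a linear filter and a bounded smooth nonlinearity. For odd sigmoids, zero mean activities, and any filter with finitely many resonance peaks, $\lambda_n$ is at most of order $(n/N)^{-3/4}$. With nonzero mean activities, low-pass filters, and site parameters drawn independently of the couplings, the ceiling drops to $(n/N)^{-1/2}$. Both exponents are attained without tuning by undriven networks of low-order fractional integrators, in states with monotone autocorrelation. For tanh units of order $\alpha\le 1/2$, such states exist and have exponent $3/4$ at every coupling strength $g>1$. The limit $N\to\infty$ is taken at fixed $n/N$, with a cutoff on marginal frequencies on which the constants do not depend. Linear equivalence itself is not rederived.

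## I. Introduction

Recordings of large neural populations are often summarized by the eigenvalues of their covariance matrix, and these eigenvalues frequently decay as a power of their rank [1,2]. Random recurrent networks near the edge of stability are a standard explanation. In a linear network with i.i.d. couplings, the critical exponent is $3/2$ for the zero-frequency covariance [3], and a formal calculation gives $2$ for the equal-time covariance in discrete time [4]. Cortical spectra are much shallower, and resemble those of linear networks with symmetric couplings [2].

Linear equivalence carries this type of analysis over to nonlinear networks, including the chaotic network of Sompolinsky, Crisanti, and Sommers (SCS) [5]. Shen and Hu [6] proposed that such a network has the covariance of a linear network with the same couplings and suitable independent noise. Wakhloo [7] derived this for the SCS model. Clark [8] derived it for general single-unit dynamics and extended it to nonzero mean activities. In Clark's formulation, the unit enters only through a transfer function and the spectrum of a *residual*, which acts as the noise.

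This generality raises a question that appears not to have been asked: **as the single-unit dynamics vary, how steep can the covariance spectrum become?** In a linear network, the transfer function and the noise can be chosen separately, and exponents arbitrarily close to $1$ occur at finite variance (Sec. II). In a nonlinear network, self-consistency ties the two together. For the filter-plus-nonlinearity units defined below, we show that this lowers the largest exponent to exactly $3/4$ under sign-flip symmetry, and to exactly $1/2$ with nonzero means and low-pass filtering.

The reason is as follows. Frequencies within a distance $d$ of instability place their variance in a fraction $d^2$ of all directions. The cubic part of the nonlinearity returns the cube of this variance to the same frequencies as noise, which the network amplifies by $1/d$. The variance therefore cannot exceed order $\sqrt d$. Setting $d^2=n/N$ gives the exponent $3/4$. With nonzero means, a quadratic term does the same job more effectively.

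The rest of **Sec. I** defines the model and states the results. In **Sec. II**, we convert information about frequencies into bounds on eigenvalues. In **Sec. III**, we derive the ceiling, and in **Sec. IV**, we show that fractional units reach it. **Sec. V** discusses earlier work and limitations. Four longer arguments are placed in the appendices.

### A. Model and dynamics

The network has $N$ units, with activities and preactivations

$$
\phi_i(t)=f(x_i(t)),\qquad x_i(t)=b_i+\Big[K*\Big(\sum_{j}J_{ij}\phi_j+\xi_i\Big)\Big](t). \tag{1}
$$

Our standing assumptions are these.

- The couplings $J_{ij}$ are i.i.d. $\mathcal N(0,g^2/N)$, and the biases $b_i$ are i.i.d. $\mathcal N(0,v_b)$, with $v_b\ge0$.
- The filter $K$ is real, causal, and integrable, with Fourier transform $\hat K(\omega)$.
- The nonlinearity $f$ is nonconstant, and $f$, $f'$, $f''$ are bounded and continuous.
- The drives $\xi_i$ are i.i.d. centered stationary Gaussian processes with spectral measure $\sigma_\xi$, which may vanish.

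An *odd sigmoid* is an odd $f$ that is concave on $[0,\infty)$ and has $f'(0)=1$. A filter has *at most $L$ peaks* if every superlevel set of $|\hat K|$ is a union of at most $L$ intervals. This holds, for some $L$, for every rational filter, and so covers adaptation, synaptic filtering, and resonance. A filter is *low-pass* if $|\hat K|$ is nonincreasing in $|\omega|$.

The *fractional filter* of order $\alpha$ is

$$
\hat K(\omega)=\frac1{1+(i\omega)^\alpha}. \tag{2}
$$

For $\alpha=1$, it gives the SCS model. For $0<\alpha<1$, it replaces $\partial_t$ by $\partial_t^\alpha$, and $K$ is a probability density formed by mixing decaying exponentials over a broad range of time constants [9].

### B. Single-site theory and the linear-equivalent covariance

In stationary dynamical mean-field theory (DMFT) [5,8,10], a preactivation has the form $h+\sqrt q\,Z(t)$. The temporal mean $h$ is $\mathcal N(0,v)$ across sites, and $\langle\cdots\rangle$ denotes the average over $h$. The process $Z(t)$ is Gaussian with unit variance and autocorrelation $c(t)=\int e^{i\omega t}\rho(\mathrm d\omega)$. With the Hermite expansion

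$$
f(h+\sqrt q\,Z)=\sum_{n\ge0}f_n(h)\,\mathrm{He}_n(Z)/\sqrt{n!},
$$

the DMFT equations are

$$
v=v_b+g^2\hat K(0)^2\langle f_0^2\rangle,\qquad
q\rho=|\hat K|^2(g^2\sigma+\sigma_\xi),\qquad
\sigma=\sum_{n\ge1}\langle f_n^2\rangle\rho^{*n}. \tag{3}
$$

Here, $\sigma$ is the site-averaged spectrum of the activities, and its total mass $V$ is their mean variance. A *state* is a solution of Eq. (3) with $q>0$ and $c(t)\to0$. It is *monotone* if $c$ is nonincreasing on $[0,\infty)$. We treat two kinds of state and attach an integer $p$ to each.

- In a *symmetric state*, $f$ is an odd sigmoid and $v=0$, and we set $p=3$. Even coefficients vanish and $f_1>0$. Also, $f_3\propto\mathbb E[f'(\sqrt qZ)(Z^2-1)]$ is nonzero, because $f'$ decreases in $|x|$.
- In a *nonzero-mean state*, $v>0$, and we set $p=2$. Each $f_n$ is proportional to the $n$th derivative of the bounded nonconstant function $f_0$, so $\langle f_1^2\rangle$ and $\langle f_2^2\rangle$ are positive.

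In both cases, $\chi^2=\langle f_p^2\rangle/V\in(0,1]$ is the share of the variance carried by the first nonlinear term.

A site has gain $\beta(h)=f_1(h)/\sqrt q$ and transfer function $\beta(h)\hat K(\omega)$. Its residual spectrum [8] is its activity spectrum minus $g^2\beta(h)^2|\hat K|^2\sigma$, which by Eq. (3) equals

$$
\nu_h=\beta(h)^2|\hat K|^2\sigma_\xi+\sum_{n\ge2}f_n(h)^2\rho^{*n}. \tag{4}
$$

We define the loop gain, the distance from the edge of stability, and the set of nearly marginal frequencies,

$$
A(\omega)=g\langle\beta^2\rangle^{1/2}\hat K(\omega),\qquad
\epsilon(\omega)=1-|A(\omega)|^2,\qquad
E_d=\{\omega:\epsilon(\omega)\le d\}.
$$

Averaging the definition of $\nu_h$ over sites gives the balance equation

$$
\epsilon\,\sigma=\nu,\qquad\text{where }\nu=\langle\nu_h\rangle. \tag{5}
$$

The equal-time covariance matrix of the linear-equivalent network is

$$
\bar{\mathbf C}_\delta=\int_{\epsilon(\omega)>\delta}\mathbf M_{A(\omega)}\,\mathrm{diag}\big(\nu_{h_i}(\mathrm d\omega)\big)\,\mathbf M_{A(\omega)}^\dagger, \tag{6}
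$$

where $\mathbf M_z=(\mathbf I-z\mathbf W)^{-1}$, $\mathbf W=\mathrm{diag}(\tilde\beta(h_i))\,\mathbf J/g$, and $\tilde\beta=\beta/\langle\beta^2\rangle^{1/2}$.

We draw the $h_i$ i.i.d. and independently of $\mathbf J$. For symmetric states, all $h_i$ vanish, so this is no restriction. For nonzero means, it is the approximation used in Ref. [8] to locate the eigenvalues of the effective couplings.

The cutoff $\delta>0$ removes marginal frequencies. If $\inf\epsilon>0$, a small cutoff removes nothing. For the states of Theorem 2, it is a high-pass filter at frequency of order $\delta^{1/\alpha}$.

### C. Main results

For $0<r\le1$, let $\lambda(r)$ be the $\lceil rN\rceil$th largest eigenvalue of $\bar{\mathbf C}_\delta$. Every bound on $\lambda(r)$ is meant at fixed $r$ and $\delta$, almost surely for all sufficiently large $N$.

> **Theorem 1 (Ceiling).** The following hold for every coupling strength, drive, cutoff, and $r$.
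>
> (a) In a symmetric state whose filter has at most $L$ peaks,
> $$\lambda(r)\le170\,\frac{LV}{\chi}\;r^{-3/4}.$$
>
> (b) In a nonzero-mean state whose filter is low-pass,
> $$\lambda(r)\le C\,r^{-1/2},$$
> where $C$ depends only on $f$, $q$, and $v$.

Neither constant involves the timescales of the filter or the distance of the network from instability.

> **Theorem 2 (Attainment).** Take the fractional filter and no drive.
>
> (a) Let $f$ be an odd sigmoid and $v_b=0$. A monotone symmetric state exists for every $g>1$. Suppose that $\alpha<1/4$, or that $\alpha\le1/2$ and $f(x)$ is $\tanh x$ or $\mathrm{erf}(\sqrt\pi x/2)$. Then every such state satisfies
> $$C^{-1}r^{-3/4}\le\lambda(r)\le C\,r^{-3/4}.$$
>
> (b) If $f>0$ or $v_b>0$, a monotone nonzero-mean state exists for all sufficiently large $g$. If $\alpha<1/6$, every monotone nonzero-mean state satisfies
> $$C^{-1}r^{-1/2}\le\lambda(r)\le C\,r^{-1/2}.$$
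>
> The bounds hold for $\delta^2\le r\le r_0$. The constants $C$ and $r_0>0$ depend on the model and the state, but not on $\delta$.

Below, the constants implied by $\lesssim$ and $\asymp$ do not depend on $N$, on $\delta$, or on the scale being varied.

## II. From frequencies to eigenvalues

Let $H\ge1$ be the essential supremum of $\tilde\beta(h)^2$, so that $H=1$ in symmetric states. We write $\tau$ for the almost sure limit of $N^{-1}\mathrm{Tr}$. Three moments of the resolvent suffice (derivation in Appendix A).

> **Lemma 1.** Let $D(h)\ge0$ be bounded and $\mathbf D=\mathrm{diag}(D(h_i))$. For $|z|,|z'|<1$, the following limits exist, locally uniformly, and satisfy
> $$\tau[\mathbf M_z\mathbf M_z^\dagger]=\frac1{1-|z|^2},\qquad
> \tau[(\mathbf M_z\mathbf M_z^\dagger)^3]\le\frac{3H^7}{(1-|z|^2)^7},$$
> $$\tau[\mathbf M_z\mathbf D\mathbf M_z^\dagger\mathbf M_{z'}\mathbf D\mathbf M_{z'}^\dagger]\ge\frac{\langle D\rangle^2|z|^2|z'|^2}{(1-|z|^2)(1-|z'|^2)\,|1-z\bar z'|^2}.$$

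**Upper bound.** If little noise enters near the edge, large eigenvalues are rare.

> **Lemma 2.** Let $0<\gamma\le1$. Suppose that $\nu_h\le\nu_+$ at every site and that $\nu_+(E_d)\le Bd^{1+\gamma}$ for $0<d\le1$. Then
> $$\lambda(r)\le17\gamma^{-1}H^{7/3}B\,r^{-(1-\gamma/2)}.$$

*Proof.* Since $\epsilon\le1$, the hypothesis extends to all $d>0$. Replacing each $\nu_{h_i}$ by $\nu_+$ in Eq. (6) can only raise the eigenvalues. Split the resulting matrix into $\mathbf C_1$, from frequencies with $\epsilon\le d$, and $\mathbf C_2$, from those with $\epsilon>d$. Lemma 1 gives

$$
\tau[\mathbf C_1]\le\int_{0<\epsilon\le d}\frac{\mathrm d\nu_+}{\epsilon}
\le\frac{\nu_+(E_d)}d+\int_0^d\frac{\nu_+(E_s)}{s^2}\,\mathrm ds\le\frac{2B}\gamma d^\gamma .
$$

Together with the triangle inequality for the Schatten 3-norm, it also gives

$$
\frac{\tau[\mathbf C_2^3]^{1/3}}{(3H^7)^{1/3}}\le\int_{\epsilon>d}\frac{\mathrm d\nu_+}{\epsilon^{7/3}}
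\le\frac73\int_d^\infty\frac{\nu_+(E_s)}{s^{10/3}}\,\mathrm ds\le7Bd^{\gamma-4/3}.
$$

By Weyl's inequality, $\lambda(r)$ is at most the sum of the eigenvalues of $\mathbf C_1$ and $\mathbf C_2$ at rank fraction $r/2$. Markov's inequality then yields

$$
\limsup_{N\to\infty}\lambda(r)\le(2/r)\,\tau[\mathbf C_1]+(2/r)^{1/3}\tau[\mathbf C_2^3]^{1/3}.
$$

Take $d=\sqrt r$ and use $4+7\cdot6^{1/3}<17$. ∎

**Lower bound.** Conversely, a band on which $A$ is close to $1$ produces many large eigenvalues.

> **Lemma 3.** Let $\mathcal B$ be a set of frequencies on which $\epsilon\ge d>\delta$ and $|1-A|\le\kappa d\le1/2$. Suppose that $\nu_h\ge D(h)\nu_-$, with $D\ge0$ bounded, $\langle D\rangle>0$, and $\mu=\nu_-(\mathcal B)>0$. Then
> $$\lambda(c_0d^2)\ge c_0\,\mu\,d^{-3},$$
> where $c_0\in(0,1)$ depends only on $\kappa$, $H$, $\sup D$, and $\langle D\rangle$.

*Proof.* The matrix $\bar{\mathbf C}_\delta$ dominates $\mathbf C_-=\int_{\mathcal B}\mathbf M_A\mathbf D\mathbf M_A^\dagger\,\mathrm d\nu_-$. On $\mathcal B$, we have $|A|\ge1/2$, and both $\epsilon(\omega)$ and $|1-A(\omega)\overline{A(\omega')}|$ are at most $2\kappa d$. Lemma 1 therefore gives

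$$
\tau[\mathbf C_-]\lesssim\mu d^{-1},\qquad
\tau[\mathbf C_-^2]\gtrsim\mu^2d^{-4},\qquad
\tau[\mathbf C_-^3]\lesssim\mu^3d^{-7}.
$$

Let $r_\ell$ be the lower limit, as $N\to\infty$, of the fraction of eigenvalues of $\mathbf C_-$ above $\ell$. By Hölder's inequality,

$$
\tau[\mathbf C_-^2]\le\ell\,\tau[\mathbf C_-]+\tau[\mathbf C_-^3]^{2/3}r_\ell^{1/3}.
$$

When $\ell$ is a small multiple of $\mu d^{-3}$, the first term on the right is at most half of the left side. Hence $r_\ell\gtrsim d^2$. ∎

These lemmas do not use the DMFT equations, so they also apply to linear networks. Take $A$ to be the fractional filter with $\alpha<1$, and let the noise have spectral density $|\omega|^{\alpha(1+\gamma)-1}$ on $[-1,1]$. The variance is finite, and the two lemmas give the exponent $1-\gamma/2$, which can be any number in $[1/2,1)$. The ceiling must therefore come from the nonlinearity.

## III. Derivation of the ceiling

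We now prove Theorem 1 by showing that the nonlinearity returns a definite part of the power in $E_d$ to $E_d$.

**Mixing of three frequencies.** Since $\rho$ is symmetric, $\rho^{*3}$ is the law of $\omega_1+\omega_2-\omega_3$ for independent draws from $\rho$. If $\omega_3$ lies between $\omega_1$ and $\omega_2$, so does $\omega_1+\omega_2-\omega_3$. Given that all three draws fall in an interval $I$, this ordering has probability at least $1/3$. Summing over the at most $L$ intervals that make up $E_d$ gives

$$
\rho^{*3}(E_d)\ge\frac13\sum_I\rho(I)^3\ge\frac{\rho(E_d)^3}{3L^2}. \tag{7}
$$

**Mixing of two frequencies.** For a low-pass filter, a nonempty $E_d$ is an interval centered at zero. Two of its points with opposite signs have their sum in it, so

$$
\rho^{*2}(E_d)\ge\tfrac12\rho(E_d)^2. \tag{8}
$$

**Saturation.** Equations (4) and (5) give

$$
d\,\sigma(E_d)\ge\nu(E_d)\ge\chi^2V\rho^{*p}(E_d).
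$$

Equation (3) gives $V\rho\ge\langle f_1^2\rangle\rho\ge|A|^2\sigma$, so $\rho(E_d)\ge\sigma(E_d)/(2V)$ for $d\le1/2$. Combining these inequalities with Eq. (7) or Eq. (8), we obtain

$$
\sigma(E_d)\le\frac{\sqrt{24}\,LV}{\chi}\sqrt d\quad(p=3),\qquad
\sigma(E_d)\le\frac{8V}{\chi^2}\,d\quad(p=2). \tag{9}
$$

For $d>1/2$, both bounds hold because $\sigma(E_d)\le V$.

In a symmetric state, take $\nu_+=\nu$. Since $\nu(E_d)\le d\,\sigma(E_d)$, Lemma 2 applies with $\gamma=1/2$, $H=1$, and $B=\sqrt{24}\,LV/\chi$. This proves Theorem 1(a).

**Site-specific residuals.** With nonzero means, we need a measure that dominates every $\nu_h$. The identity $\sum_nn(n-1)f_n(h)^2=q^2\,\mathbb E f''(h+\sqrt qZ)^2$ shows that we may take

$$
\nu_+=\|f'\|_\infty^2|\hat K|^2\sigma_\xi+q^2\|f''\|_\infty^2\sum_{n\ge2}\frac{\rho^{*n}}{n(n-1)}.
$$

We claim that $\rho^{*n}(E)\le4\rho^{*2}(E)$ for $E=[-\Omega,\Omega]$ and $n\ge2$. To see this, cut the line into half-open cells $I_j$ of length $\Omega$. Two draws in the same cell differ by less than $\Omega$, so $\rho^{*2}(E)\ge\sum_j\rho(I_j)^2$.

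If the difference of two draws lies in a given translate of $E$, the difference of their cell indices takes at most four values. By Cauchy–Schwarz, every translate of $E$ thus has $\rho^{*2}$-measure at most $4\sum_j\rho(I_j)^2$. Conditioning on the other $n-2$ summands proves the claim.

Comparison with Eq. (4) now gives $\nu_+(E_d)\lesssim\nu(E_d)\lesssim d^2$, with constants that depend only on $f$, $q$, and $v$. Lemma 2 with $\gamma=1$ proves Theorem 1(b). ∎

## IV. Fractional units attain the ceiling

We now prove Theorem 2. The states are constructed in Appendix B. The upper bounds follow from Theorem 1, because the fractional filter is low-pass. It remains to prove the lower bounds for an arbitrary monotone state.

**Time-domain equation.** Call a nonnegative function *symmetric decreasing* if it is even and nonincreasing on $(0,\infty)$. Convolution preserves this property. The kernel $k(t)=\int_0^\infty K(s)K(s+|t|)\,\mathrm ds$ is a probability density, strictly decreasing in $|t|$, with

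$$
\hat k=\frac1{1+m},\qquad m(\omega)=2\cos(\pi\alpha/2)|\omega|^\alpha+|\omega|^{2\alpha}.
$$

With $a_n=g^2\langle f_n^2\rangle/q$, Eq. (3) becomes

$$
c=k*\big(a_1c+U(c)\big),\qquad U(y)=\sum_{n\ge p}a_ny^n. \tag{10}
$$

Here, $a_1=A(0)^2$. Appendix B shows that $c$ is absolutely continuous and that $a_1\le1$. We iterate Eq. (10) and use $k^{*j}*c\le\int\hat k^j\,\mathrm d\rho\to0$ to obtain

$$
c=G*u,\qquad u=U(c),\qquad G=\sum_{j\ge1}a_1^{j-1}k^{*j},\qquad\hat G=\frac1{m+1-a_1}. \tag{11}
$$

The kernel $G$ is symmetric decreasing. It is locally integrable, since $G*u$ is finite and $u>0$.

**Dilation inequality.** The main tool is a localized form of the scaling identity of Pohozaev [11,12].

> **Lemma 4.** Suppose that $\omega m'\le\theta m+\Lambda m^2$, with $0\le\theta\le1$ and $\Lambda\ge0$. Define
> $$P(y)=(1-\theta)\,yU(y)-\Lambda U(y)^2-2\int_0^yU,\qquad\mathcal I(R)=\int_0^Ru(t)\,\mathrm dt.$$
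> Then, for every $R>0$,
> $$\int_0^RP(c(t))\,\mathrm dt\le3\,c(R)\,\mathcal I(R).$$

*Proof.* Put $\ell=c(R)$ and write $u=w+u_0$, where $u_0=\min(u,U(\ell))$. Then $w$ is absolutely continuous and supported in $[-R,R]$, and $c=G*w+e$ with $e=G*u_0$ symmetric decreasing. Since $u_0$ is constant on $[-R,R]$, we have $u_0(s-R)\ge u_0(s)$ for $s\ge0$. Therefore,

$$
e(0)=2\int_0^\infty G(s)u_0(s)\,\mathrm ds\le2e(R)\le2\ell.
$$

Let $w_s(t)=s\,w(st)$. Plancherel's theorem, applied to each term of $G$, gives

$$
\int w_s\,(G*w_s)\,\mathrm dt=\int s\,\hat G(s\omega)|\hat w(\omega)|^2\,\frac{\mathrm d\omega}{2\pi}.
$$

We differentiate at $s=1$. On the left, $w_s$ is differentiable in $L^1$ with derivative $(tw)'$, and $G*w_s\to G*w$ uniformly. On the right, $0\le\omega m'\le2\alpha m$ justifies dominated convergence. Since $m\hat G\le1$, the derivative of the multiplier satisfies

$$
\hat G-\omega m'\hat G^2\ge(1-\theta)\hat G-\Lambda.
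$$

Hence

$$
2\int(tw)'(c-e)\ge(1-\theta)\int w\,(c-e)-\Lambda\int w^2. \tag{12}
$$

On the left of Eq. (12), $\int(tw)'e=-\int tw\,\mathrm de\ge0$, and

$$
\int(tw)'c=-\int twc'\le-\int_{-R}^RtU(c)c'\,\mathrm dt\le\int_{-R}^R\Big(\int_0^{c(t)}U\Big)\mathrm dt.
$$

On the right, for $|t|\le R$, we have $w^2\le u^2$ and $cU(\ell)\le\ell u$, because $U(y)/y$ increases. Thus $w(c-e)\ge uc-3\ell u$. Substituting these bounds and using evenness proves the lemma. ∎

We apply the lemma with two choices of $(\theta,\Lambda)$. The first, $(2\alpha,0)$, gives

$$
P(y)=\sum_{n\ge p}\Big(\frac{n-1}{n+1}-2\alpha\Big)a_ny^{n+1}\ge\Big(\frac{p-1}{p+1}-2\alpha\Big)yU(y).
$$

The prefactor is positive for $p=3$, $\alpha<1/4$, and for $p=2$, $\alpha<1/6$.

The second choice, $(\alpha,1/4)$, is valid for $\alpha\le1/2$, because $\omega m'=\alpha m+\alpha|\omega|^{2\alpha}$ and $m\ge\sqrt2|\omega|^\alpha$. It gives

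$$
P=(\tfrac12-\alpha)\,yU+P_0,\qquad P_0=\tfrac12yU-\tfrac14U^2-2\int_0^yU. \tag{13}
$$

Appendix C shows that $P_0>0$ on $(0,1]$ for tanh and erf. Under the hypotheses of Theorem 2, we therefore always have $P>0$ on $(0,1]$. Unless $\alpha=1/2$, we also have $P(y)\gtrsim yU(y)$.

**Position relative to the edge.** Suppose that $a_1<1$, and fix $a\in(a_1,1)$. Since $c\to0$, Eq. (10) gives $c\le k*(ac+U(1)1_{[-T,T]})$ for some $T$. Iterating shows that $c$ is integrable. Then $c(R)\mathcal I(R)\to0$, which contradicts Lemma 4. Hence $a_1=1$, that is, $A=\hat K$.

Lemma 4 also prevents $c$ from decaying faster than saturation requires (derivation in Appendix D).

> **Lemma 5.** Under the hypotheses of Theorem 2, $c(t)\asymp t^{-\alpha/(p-1)}$ for $t\ge1$.

**Residual power near the edge.** Put $\gamma=1/(p-1)$ and $\varrho=\alpha(1+\gamma)<1$, so that $c(t)^p\asymp t^{-\varrho}$. For $\Omega\le1$,

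$$
\int e^{-\omega^2/2\Omega^2}\rho^{*p}(\mathrm d\omega)=\frac\Omega{\sqrt{2\pi}}\int e^{-\Omega^2t^2/2}c(t)^p\,\mathrm dt\asymp\Omega^\varrho. \tag{14}
$$

In particular, $\rho^{*p}([-\Omega,\Omega])\lesssim\Omega^\varrho$ for all $\Omega>0$. Consider the band $\mathcal B=\{\Omega/\kappa_0<|\omega|\le\kappa_0\Omega\}$. The frequencies outside it contribute to Eq. (14) at most a constant times

$$
\Omega^\varrho\Big[\kappa_0^{-\varrho}+\sum_{j\ge0}(2^{j+1}\kappa_0)^\varrho e^{-4^j\kappa_0^2/2}\Big].
$$

The bracket tends to zero as $\kappa_0\to\infty$. For a large fixed $\kappa_0$, it follows that $\rho^{*p}(\mathcal B)\asymp\Omega^\varrho$.

**Eigenvalues.** Let $d=\epsilon(\Omega/\kappa_0)$. Since $\epsilon=m/(1+m)$, we have $d\asymp\Omega^\alpha$. On $\mathcal B$, $\epsilon\ge d$ and $|1-A|\le|\omega|^\alpha\lesssim d$. By Eq. (4), Lemma 3 applies for small $d>\delta$, with $D=f_p^2$, $\nu_-=\rho^{*p}$, and $\mu\asymp d^{1+\gamma}$.

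Given $\delta^2\le r\le r_0$, choose $\Omega$ so that $c_0d^2=r$. Then $d>\delta$, and

$$
\lambda(r)\gtrsim d^{\gamma-2}\asymp r^{-(1-\gamma/2)}.
$$

The exponent is $3/4$ for $p=3$ and $1/2$ for $p=2$. This completes the proof of Theorem 2. ∎

## V. Discussion

Although the covariance has a linear form, the nonlinearity limits its spectrum, and the order of the first nonlinear Hermite term sets the largest exponent.

**Relation to Clark and to Shen and Hu.** Equations (4)–(6) are the linear equivalent of Refs. [6–8], with the site-specific form taken from Ref. [8]. In the SCS model, the effective coupling stays below $1$ for every $g>1$ and approaches $1/\sqrt{\pi-2}$ at large $g$ [13]. The limiting spectrum is then bounded, so the power laws found in Ref. [6] have a finite range. The range in Theorem 2 grows without limit as $\delta\to0$. The strict stability inequality of Ref. [8] holds in these states at every nonzero frequency. It becomes an equality at $\omega=0$, where the power spectrum diverges.

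**Relation to linear networks.** The steeper exponents of Refs. [3,4] do not conflict with the ceiling. The first concerns a single frequency, and both concern linear units, for which $\chi=0$. For homogeneous gains, the single-frequency moments in Lemma 1 appear in Ref. [3], and the two-frequency moment appears in Ref. [13]. Other exponents have been obtained by changing the distribution of the couplings [2,14]. Here the couplings remain i.i.d., and the exponent is unchanged over a range of coupling strengths and filters.

**Relation to supercritical equations and critical phases.** When $a_1=1$, Eq. (10) resembles at long times the fractional Lane–Emden equation. Scaling obstructions for such equations are classical [11,12]. Ao, Chan, González, and Wei [15] constructed slowly decaying solutions for a pure supercritical power and found their precise asymptotics. The exponent in Lemma 5 is the one familiar from that setting. Our proof accommodates the two-term symbol, the full Hermite series, and the borderline order $\alpha=1/2$. Untuned critical behavior has also been obtained from gain feedback [16] and from heavy-tailed couplings [17].

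**Interpretation of recordings.** Theorem 2 shows that, within this theory, a spectrum much shallower than the critical linear one requires neither symmetric couplings nor tuning. The value $3/4$ relies on sign-flip symmetry, however, and we have made no comparison with data or simulations.

**Limitations.** The theorems concern stationary DMFT solutions and the matrix in Eq. (6). Their application to the covariance of a finite nonlinear network rests on the cavity derivation of Ref. [8], whose error estimates we have not checked under long memory. We have not proved that the monotone states are unique or that the dynamics select them. The constants in Theorem 1 and the ranges of $\alpha$ in Theorem 2 are not claimed to be optimal.

## Appendix A: Resolvent moments

Here, we prove Lemma 1, starting from three published results.

1. The normalized trace of a word in $\mathbf W$, $\mathbf W^T$, and $\mathbf D$ converges almost surely to the sum of its noncrossing Wick pairings, each chord joining a $\mathbf W$ to a $\mathbf W^T$ [18,19].
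2. Operator norms of polynomials in real Gaussian matrices and independent, strongly convergent matrices converge almost surely to the norms of their free limits [19].
3. The free limit $\mathsf w$ of $\mathbf W$ is $R$-diagonal, and such elements satisfy $\|\mathsf w^j\|\le(j+1)\|\mathsf w\|\,\|\mathsf w\|_2^{j-1}$ [20].

Since $\|\mathsf w\|_2=1$ and $\|\mathsf w\|\le2\sqrt H$, the last two results give $\limsup_N\|\mathbf W^j\|\le2\sqrt H(j+1)$. Given $z_0<1$, one fixed $j$ therefore has $z_0^j\|\mathbf W^j\|\le1/2$ for all large $N$. The series $\mathbf M_z=\sum_jz^j\mathbf W^j$ thus converges in norm, uniformly in large $N$ and $|z|\le z_0$, and we may take limits term by term.

In a noncrossing pairing, each face carries an independent copy of $h$. Each chord contributes $\tilde\beta^2$ to the face that contains its row index. Our words consist of alternating blocks of $\mathbf W$ and $\mathbf W^T$. The chords between two given blocks form a parallel *bundle*, and the sizes of the bundles determine both the word and the pairing.

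A face between consecutive chords of a bundle has weight $\langle\tilde\beta^2\rangle=1$. Each nonempty bundle leaves just one further factor $\tilde\beta^2$.

- With two blocks, there is one bundle, of weight $1$. Summing over its size gives $1/\epsilon$, where $\epsilon=1-|z|^2$.
- With six blocks, bundles can occupy the six sides of a hexagon and at most one of its three long diagonals. The sum is at most $H^7\epsilon^{-6}(1+3|z|^2/\epsilon)\le3H^7\epsilon^{-7}$.
- With four blocks, bundles occupy the sides of a square. The two bundles that do not enclose a $\mathbf D$ have weight $1$, and their sums multiply to $|1-z\bar z'|^{-2}$. Each of the other two contributes $D$ to the central face if it is empty, and $\langle D\rangle\tilde\beta^2$ otherwise.

The four-block moment is therefore

$$
\frac{\langle D_zD_{z'}\rangle}{|1-z\bar z'|^2},\qquad D_z=D+\frac{|z|^2}{1-|z|^2}\langle D\rangle\tilde\beta^2.
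$$

Dropping the first term of $D_z$ and using $\langle\tilde\beta^4\rangle\ge1$ gives the stated bound. ∎

## Appendix B: Existence of monotone states

Here, we construct the states of Theorem 2 and show that every monotone state has $a_1\le1$.

For centered jointly Gaussian $x,x'$ with variance $Q$ and covariance $y\in[0,Q]$, let

$$
\Gamma(y,Q)=g^2\,\mathbb Ef(x)f(x'),\qquad\Gamma_1(y,Q)=g^2\,\mathbb Ef'(x)f'(x').
$$

Both are continuous. For $Q>0$, both are power series in $y$ with nonnegative coefficients, and $\Gamma_1=\partial_y\Gamma$. For $0\le\iota\le1$, consider

$$
C=v_b+k*\Gamma(C,C(0))+\iota\,e^{-t^2}. \tag{B1}
$$

At $\iota=0$, with $C=v+qc$, this is Eq. (3).

**Fixed point.** Consider the positive-definite, symmetric decreasing functions that are bounded by $v_b+g^2\|f\|_\infty^2+1$ and satisfy

$$
|C(t+s)-C(t)|\le g^2\|f\|_\infty^2\|k(\cdot+s)-k\|_1+|s|.
$$

They form a convex set, compact under locally uniform convergence. The right side of Eq. (B1) maps this set continuously into itself. The Schauder–Tychonoff theorem gives a solution for each $\iota>0$.

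**Stability of the plateau.** Let $C$ be a nonconstant symmetric decreasing solution, with $\iota\ge0$ and $Q=C(0)$. The convolution of $k$ with a function of bounded variation is absolutely continuous, so $C$ is too. For almost every $t>0$, the function $\psi=-C'$ satisfies

$$
\psi(t)=\int_0^\infty k^-(t,s)\,\Gamma_1(C(s),Q)\,\psi(s)\,\mathrm ds+2\iota te^{-t^2},
$$

where $k^-(t,s)=k(t-s)-k(t+s)>0$. In particular, $\psi>0$ almost everywhere.

Divide by $\psi(t)$, integrate over $0<t<R$, and keep only $s<R$. The symmetry of $k^-$ and the inequality $y+1/y\ge2$ give

$$
\Gamma_1(C(R),Q)\cdot\frac1R\int_0^R\!\!\int_0^Rk^-(t,s)\,\mathrm ds\,\mathrm dt\le1. \tag{B2}
$$

The second factor tends to $1$ as $R\to\infty$. With $v=C(\infty)$, we obtain $\Gamma_1(v,Q)\le1$. For a monotone state, this is $a_1\le1$.

**Removing the forcing.** Let $\iota\to0$ along a convergent subsequence. The limit solves Eq. (B1) with $\iota=0$ and inherits Eq. (B2). It therefore satisfies

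$$
v=v_b+\Gamma(v,Q),\qquad\Gamma_1(v,Q)\le1. \tag{B3}
$$

It is a monotone state provided that $v<Q$.

Suppose that $f$ is an odd sigmoid and $v_b=0$. If $Q>0$, then $\Gamma(\cdot,Q)$ is strictly convex and vanishes at zero, so Eq. (B3) forces $v=0$. If $Q=0$, Eq. (B3) gives $g\le1$. A monotone symmetric state thus exists for every $g>1$.

Suppose instead that $f>0$ or $v_b>0$, so that $v>0$. If $v=Q$, then $Q=v_b+g^2\mathbb Ef(\sqrt QZ)^2$, which gives $1\lesssim Q\lesssim g^2$ for $g\ge1$. Consequently,

$$
\Gamma_1(Q,Q)=g^2\mathbb Ef'(\sqrt QZ)^2\gtrsim g^2/\sqrt Q\gtrsim g.
$$

This contradicts Eq. (B3) for large $g$. ∎

## Appendix C: Positivity for tanh and erf

Here, we show that $P_0$ in Eq. (13) is positive on $(0,1]$.

For both nonlinearities, $f'$ is a positive mixture of Gaussians $e^{-sx^2/2}$. This is immediate for erf. For tanh, it follows from

$$
\mathrm{sech}^2x=\prod_{j\ge1}\Big(1+\frac{4x^2}{(2j-1)^2\pi^2}\Big)^{-2},
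$$

in which each factor is the Laplace transform, in $x^2$, of a gamma distribution.

Gaussian integration gives

$$
\mathbb E\big[e^{-sqZ^2/2}\mathrm{He}_{2j}(Z)\big]=(1+sq)^{-1/2}(-\eta)^j(2j-1)!!,\qquad\eta=\frac{sq}{1+sq}.
$$

Averaging over the mixture, with the weight $(1+sq)^{-1/2}$ absorbed into the law of $\eta$, yields

$$
a_{2j+1}=a_1\,\frac{s_j}{2j+1}\,(\mathbb E\eta^j)^2,\qquad s_j=4^{-j}\binom{2j}j.
$$

The numbers $s_j/(2j+1)$ are the Taylor coefficients of $\arcsin y$. The coefficient of $y^{2j+2}$ in $\arcsin^2y$ is $1/[(j+1)(2j+1)s_j]$.

Since $a_1\le1$ and $\mathbb E\eta^i\,\mathbb E\eta^{j-i}\le\mathbb E\eta^j$, the coefficient of $y^{2j+2}$ in $U^2$, for $j\ge1$, is at most

$$
a_{2j+1}\Big(\frac1{(j+1)s_j^2}-2\Big).
$$

The corresponding coefficient of $P_0$ is therefore at least

$$
\frac{a_{2j+1}}{j+1}\Big(j-\frac1{4s_j^2}\Big).
$$

The sequence $4js_j^2$ equals $1$ at $j=1$, and its successive ratios are $(2j+1)^2/[4j(j+1)]>1$. All coefficients of $P_0$ are thus nonnegative, and those with $j\ge2$ are positive. ∎

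## Appendix D: Decay of the autocorrelation

Here, we prove Lemma 5. Recall that $a_1=1$, so that $\hat G=1/m$, and that $u\asymp c^p$.

**Size of the kernel.** For $R\ge1$,

$$
\int G(t)\Big(1-\frac{|t|}R\Big)_+\mathrm dt=\int\frac{4\sin^2(R\omega/2)}{R\,\omega^2\,m(\omega)}\,\frac{\mathrm d\omega}{2\pi}\asymp R^\alpha,
$$

because $m\ge\sqrt2|\omega|^\alpha$ everywhere and $m\le3|\omega|^\alpha$ on $[-1,1]$. Hence $\int_0^RG\asymp R^\alpha$. Monotonicity gives

$$
\frac1{\kappa R}\int_R^{\kappa R}G\le G(R)\le\frac1R\int_0^RG.
$$

Taking $\kappa$ large and fixed shows that $G(R)\asymp R^{\alpha-1}$.

**Comparison function.** For $R\ge2$, we claim that

$$
c(R)\asymp Y(R),\qquad Y(R)=\int_0^\infty\max(R,t)^{\alpha-1}u(t)\,\mathrm dt.
$$

In $c(R)=\int G(R-t)u(t)\,\mathrm dt$, the range $t<0$ gives the lower bound. The range outside $(R/2,2R)$ contributes at most a multiple of $Y(R)$. The remaining range contributes at most $2u(R/2)\int_0^RG\lesssim R^{\alpha-1}\mathcal I(R)\le Y(R)$.

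Let a dot denote $\mathrm d/\mathrm d\log R$, and define

$$
X=\frac{\dot{\mathcal I}}{\mathcal I}=\frac{R\,u(R)}{\mathcal I},\qquad
\zeta=-\frac{\dot Y}Y=\frac{(1-\alpha)R^{\alpha-1}\mathcal I}Y,\qquad
\Theta=R^\alpha Y^{p-1}.
$$

Both $X$ and $\zeta$ lie in $(0,1]$, and $X\zeta\asymp\Theta$. Thus $\Theta$ is bounded, which is the upper bound in Lemma 5. It remains to bound $\Theta$ from below.

**The case $\alpha=1/2$.** Here $p=3$, and the upper bound gives $\mathcal I(R)\lesssim R^{1/4}$. Lemma 4 and $P>0$ give $c(R)\mathcal I(R)\gtrsim1$. Hence $c(R)\gtrsim R^{-1/4}$.

**The remaining cases.** Now $P(y)\gtrsim yU(y)$. For $R_1\ge R_0\ge2$, Lemma 4 gives $c(R_1)\mathcal I(R_1)\gtrsim\int_0^{R_0}cu\ge c(R_0)\mathcal I(R_0)$, so

$$
Y(R_1)\,\mathcal I(R_1)\gtrsim Y(R_0)\,\mathcal I(R_0). \tag{D1}
$$

With $\zeta_0=\alpha/(p-1)<1-\alpha$, differentiation gives

$$
\dot\zeta=X\zeta-\zeta(1-\alpha-\zeta),\qquad\dot\Theta=(p-1)(\zeta_0-\zeta)\,\Theta.
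$$

Choose $0<\Theta_0<\Theta(2)$ so small that $\Theta\le\Theta_0$ implies

$$
X\zeta<\min\{\zeta_0^2/2,\ \zeta_0(1-\alpha-\zeta_0)\}.
$$

Suppose that $\Theta(R)<\Theta_0$, and let $R_0<R$ be the last point at which $\Theta=\Theta_0$. On $[R_0,R]$, we have $\dot\zeta<0$ whenever $\zeta=\zeta_0$. The set where $\zeta\ge\zeta_0$ is therefore an initial segment $[R_0,R_1]$. If it is empty, put $R_1=R_0$.

On this segment, $X\le\zeta_0/2$, so the logarithmic derivative of $Y\mathcal I$ is $X-\zeta\le-\zeta_0/2$. By Eq. (D1), $R_1/R_0$ is bounded by a constant. Since $\dot\Theta\ge-(p-1)\Theta$, it follows that $\Theta(R_1)\gtrsim\Theta_0$. Between $R_1$ and $R$, the function $\Theta$ increases. Hence $\Theta(R)\gtrsim\Theta_0$. ∎
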